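# A Short Convergence Proof for Stochastic Subgradient Descent with Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Avron, Kale, Kasiviswanathan and Sindhwani for subgradient descent with low-rank random probes. It consists of two applications of Cauchy–Schwarz, the variance of an average, and the classical distance recursion. The algorithm and step size are unchanged, and the constant in the bound drops from 4 to 2. We also show that the theorem needs more of the probes than unbiasedness, and that all three proposed probing distributions meet the requirement.

## 1. Introduction

This note concerns the problem

$$\min_{X\in\mathbb R^{m\times n}} F(X),\qquad F(X)=f(X)+\lambda\|X\|_*, \tag{1}$$

in which $f$ is convex, $\lambda>0$, and $\|X\|_*$ is the sum of the singular values of $X$. Avron et al. (2012) solve it with an algorithm, Basic-SSGD, that replaces a subgradient $A$ by the low-rank estimate $AYY^\top$ for a random $n\times k$ matrix $Y$. Their main result (Theorem 2.3 there) bounds the expected error after $T$ steps by a multiple of $\sqrt{n/(kT)}$. They derive it from a description of the subgradients of the nuclear norm (Watson, 1992), a trace formula involving $\mathbb E[YY^\top YY^\top]$, and a general convergence theorem.

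Two bodies of work bear on this result. The first analyzes subgradient methods through the squared distance to an optimum (Shor, 1985; Nemirovski et al., 2009; Garrigos & Gower, 2023). We use that recursion in its best-iterate form, as in Boyd & Mutapcic (2008). Zhang et al. (2015) treat the last iterate of a proximal method for (1) along similar lines. The second computes moments of random-direction estimators. Omiya et al. (2026) evaluate $\mathbb E[YY^\top YY^\top]$ for several sketches, and Belouze (2022) handles one sign vector by expanding in coordinates. Closest to our lemma are Berahas et al. (2019), who reduce an average over Gaussian directions to a single direction, and Ma & Huang (2025), who use the constant length of a spherical direction.

This note provides the following:

- A complete proof of the theorem, with half the original constant, that invokes no result from optimization or random matrix theory. Probing enters through one inequality, and the only fourth moment evaluated is that of a scalar Gaussian.
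- A correction to the hypotheses. The theorem holds for the three distributions of Avron et al., and for every probing matrix that obeys the moment identity used in their argument. It is false for arbitrary unbiased probes.

The proof is a streamlining of known devices and not a new method. Section 3 says what it saves and what it does not.

### 1.1. Preliminaries

We write $\langle A,B\rangle=\operatorname{trace}(A^\top B)$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. The *variance* of a random matrix $M$ is $\mathbb E\|M-\mathbb EM\|^2=\mathbb E\|M\|^2-\|\mathbb EM\|^2$. Averaging $k$ independent copies divides it by $k$.

The setting is that of Avron et al.:

1. A measurable choice of subgradient $\nabla f(X)$ is available.
2. A minimizer $X_{\rm opt}$ of (1) lies in $\mathcal K=\{X:\|X\|\le\Delta\}$, where $\Delta>0$.
3. $\|\nabla f(X)\|\le G$ on $\mathcal K$.
4. $1\le k\le n$. (They take $k\ll n$.)

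## 2. Stochastic Subgradient Descent

An iteration involves a direction, a projection and a probe. We need one fact about each.

**Direction.** If $X=U\Sigma V^\top$ is a compact SVD, put $\mathcal G(X)=\nabla f(X)+\lambda UV^\top$, with $UV^\top=0$ when $X=0$. For $X\in\mathcal K$,

$$\langle\mathcal G(X),X-X_{\rm opt}\rangle\ge F(X)-F(X_{\rm opt}),\qquad \|\mathcal G(X)\|\le G+\lambda\sqrt{\operatorname{rank}(X)}. \tag{2}$$

Indeed, unit vectors $\mathbf u,\mathbf v$ satisfy $\langle UV^\top,\mathbf u\mathbf v^\top\rangle=\langle U^\top\mathbf u,V^\top\mathbf v\rangle\le1$. Summing over the SVD of $X_{\rm opt}$ gives $\langle UV^\top,X_{\rm opt}\rangle\le\|X_{\rm opt}\|_*$, whereas $\langle UV^\top,X\rangle=\|X\|_*$. With the subgradient inequality for $f$, this is the first claim. The second follows from $\|UV^\top\|^2=\operatorname{rank}(X)$.

**Projection.** Let $\Pi_{\mathcal K}(P)=P/\max\{1,\|P\|/\Delta\}$. Then

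$$\|\Pi_{\mathcal K}(P)-X_{\rm opt}\|\le\|P-X_{\rm opt}\|. \tag{3}$$

Only $P\notin\mathcal K$ needs proof. Then $Q=\Pi_{\mathcal K}(P)$ has norm $\Delta$, and $P-X_{\rm opt}=(Q-X_{\rm opt})+\mu Q$ for some $\mu>0$. Adding $\mu Q$ cannot reduce the norm, because $\langle Q,Q-X_{\rm opt}\rangle\ge\Delta^2-\Delta\|X_{\rm opt}\|\ge0$.

**Probe.** Avron et al. call $Y$ a *probing matrix* when $\mathbb E[YY^\top]=I$, and propose the three distributions below. For each, a probed step is as good in mean square as an exact step, up to one error term.

**Lemma 2.1.** *Let $Y=Z/\sqrt k$, where the $k$ columns of $Z$ are independent copies of a vector $\mathbf z\in\mathbb R^n$ that is*

1. *uniform on $\{-1,1\}^n$, or*
2. *standard Gaussian, or*
3. *uniform on $\{\sqrt n\,\mathbf e_1,\dots,\sqrt n\,\mathbf e_n\}$.*

*Then for all fixed $A,D\in\mathbb R^{m\times n}$,*

$$\mathbb E\|D-AYY^\top\|^2\le\|D-A\|^2+\frac{2n}{k}\|A\|^2. \tag{4}$$

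*Proof.* In each case $\mathbb E[\mathbf z\mathbf z^\top]=I$. For a unit vector $\mathbf a$, consider $\mathbb E\|\mathbf a^\top\mathbf z\mathbf z^\top\|^2=\mathbb E[(\mathbf a^\top\mathbf z)^2\|\mathbf z\|^2]$. In cases 1 and 3 it equals $n$, since $\|\mathbf z\|^2=n$. In case 2 we may rotate $\mathbf a$ to $\mathbf e_1$, and it equals $\mathbb E[z_1^4]+(n-1)=n+2$.

Summing over rows, $A\mathbf z\mathbf z^\top$ has mean $A$ and variance at most $(n+1)\|A\|^2\le2n\|A\|^2$. Now $D-AYY^\top$ is the average of $k$ independent copies of $D-A\mathbf z\mathbf z^\top$. It therefore has mean $D-A$ and variance at most $(2n/k)\|A\|^2$. ∎

### 2.1. Convergence of Basic-SSGD

**Algorithm 1** Basic-SSGD (Avron et al., 2012)

- Start at $X^{(0)}=0$.
- For $t=0,\dots,T-1$, draw $Y$ independently of the past and set
$$X^{(t+1)}=\Pi_{\mathcal K}\big(X^{(t)}-\eta\,\mathcal G(X^{(t)})YY^\top\big).$$
- Output an iterate $X^{(\ell)}$, $0\le\ell\le T$, with the smallest value of $F$.

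**Theorem 2.2.** *Let $Y$ have one of the distributions of Lemma 2.1, or any other distribution satisfying (4). Assume that every iterate has rank at most $r$, and write $L=G+\lambda\sqrt r$. For any $\beta>0$ and $T\ge1$, Algorithm 1 with $\eta=\beta\frac{\sqrt k\,\Delta}{\sqrt n\,L\sqrt T}$ satisfies*

$$\mathbb E[F(X^{(\ell)})]-F(X_{\rm opt})\le 2\sqrt n\,\frac{L\Delta}{\sqrt{kT}}\max\Big\{\beta,\frac1\beta\Big\}.$$

*Proof.* Call the left side $\epsilon$, and put $D_t=X^{(t)}-X_{\rm opt}$ and $A_t=\mathcal G(X^{(t)})$. Since $F(X^{(t)})\ge F(X^{(\ell)})$, (2) gives $\mathbb E\langle A_t,D_t\rangle\ge\epsilon$ and $\|A_t\|\le L$. Apply (3), then (4) conditionally on $X^{(t)}$, and expand the square using $1+2n/k\le3n/k$:

$$\begin{aligned}
\mathbb E\|D_{t+1}\|^2
&\le\mathbb E\|D_t-\eta A_t\|^2+\frac{2n}{k}\eta^2L^2\\
&\le\mathbb E\|D_t\|^2-2\eta\epsilon+\frac{3n}{k}\eta^2L^2 .
\end{aligned}$$

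The last term is $3\beta^2\Delta^2/T$, and $\|D_0\|\le\Delta$. After $T$ steps, $0\le\Delta^2-2\eta T\epsilon+3\beta^2\Delta^2$. Hence

$$\epsilon\le\frac{\beta^{-1}+3\beta}{2}\,\sqrt n\,\frac{L\Delta}{\sqrt{kT}},$$

and the first factor is at most $2\max\{\beta,1/\beta\}$. ∎

This is Theorem 2.3 of Avron et al. with 2 in place of 4, reading their $\mathbb E[X^{(l)}]$ as the intended $\mathbb E[F(X^{(l)})]$.

### 2.2. Examining the Hypotheses

Nothing below is needed for the proof. These remarks show that the restrictions on $Y$ and $k$ do not come from the simplification.

**Role of (4).** Lemma 2.2 of Avron et al. asserts that every probing matrix satisfies $\mathbb E\|AYY^\top\|^2=(n/k)\|A\|^2$. Whenever this identity holds,

$$\mathbb E\|D-AYY^\top\|^2=\|D-A\|^2+(n/k-1)\|A\|^2,$$

so (4) holds too. Theorem 2.2 thus covers every case in which their argument is valid.

The identity fails in general, however. The proof of Lemma 2.1 shows that the exact factor is $(n+k-1)/k$ in cases 1 and 3, and $(n+k+1)/k$ in case 2. The latter value also appears in Omiya et al. (2026). For these distributions the discrepancy is harmless, but for arbitrary probing matrices it is not.

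**Proposition 2.3.** *If $Y$ is only required to satisfy $\mathbb E[YY^\top]=I$, then Theorem 2.2 fails with any absolute constant in place of 2.*

*Proof.* Fix $m,n,k,\beta$. Take $f(X)=2|X_{11}-1|$, $\lambda=1$, $G=\Delta=2$ and $r=n$. Then $F(X)\ge2|X_{11}-1|+|X_{11}|\ge1$, with equality at $\mathbf e_1\mathbf e_1^\top$, while $F(0)=2$.

Let $Y_0$ be as in Lemma 2.1. Let $Y$ equal $\sqrt{2T}\,Y_0$ with probability $1/(2T)$, and zero otherwise. Then $\mathbb E[YY^\top]=I$. With probability at least $1/2$, all $T$ probes vanish and the output is $0$. The expected error is therefore at least $1/2$ for every $T$, whereas the claimed bound tends to zero. ∎

**Role of $k$.** Some upper bound on $k$ is necessary. Take the same example with $m=n=1$ and sign probes, so that $YY^\top=1$. Fix $T$ and let $k\to\infty$. Once $\eta\ge4/3$, the iterates are $0,2,-2,2,\dots$ and the error is 1, although the bound tends to zero.

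**Role of $r$.** The proof needs only $\mathbb E\|A_t\|^2\le L^2$. Since $s\mapsto(G+\lambda\sqrt s)^2$ is concave, it suffices that each iterate have *expected* rank at most $r$.

## 3. Comparison with Earlier Proofs

**Comparison with the original argument.** We compare with the derivation in the conference paper, whose details are deferred to a longer version that we have not consulted. Its two lemmas on probing are replaced by (4), which is proved from one row of $A$ and one column of $Y$. The trace formula and the matrix $\mathbb E[YY^\top YY^\top]$ never arise. Sign probes and coordinate probes become a single case that needs no fourth-moment expansion. The two imported results, on the nuclear norm and on stochastic subgradient descent, are replaced by the few lines proving (2), (3) and Theorem 2.2.

**Comparison with the textbook route.** The simplest other correct proof we know combines the standard convergence theorem with the moment calculations cited in Section 1. Relative to it, the present proof does without the projection theorem for convex sets, the subdifferential of the nuclear norm, and a separate calculation for each distribution. This is a modest saving in prerequisites and cases. We have not shortened the distance recursion itself, and a reader who takes those prerequisites for granted will find the two proofs essentially the same. There is limited room on that side: for $n=k=1$ with sign probes, the theorem is already the classical bound for deterministic projected subgradient descent on a Euclidean ball, applied to $F$.
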